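# On Equilibrium Existence under Blame Attribution: A Characterization of the Shapley Value

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that is held accountable will weigh its blame against the private cost of behaving well. We ask which blame attribution methods for Multi-Agent Markov Decision Processes (MMDPs) guarantee that such agents have a Nash equilibrium. We consider methods that depend only on the marginal inefficiencies of coalitions, and we assume neither linearity nor monotonicity. Our main theorem states that, among continuous, efficient, symmetric and invariant methods of this kind, only the Shapley value gives this guarantee. For every other such method, some one-step MMDP with ordinary action costs has no equilibrium, even in stochastic policies. For general policy costs, we drop continuity and symmetry and show that the efficient, invariant methods that guarantee equilibria are exactly the sequential weighted Shapley values. Finally, for symmetric, invariant methods that guarantee equilibria and whose total blame is continuous and lies between an $\alpha$ fraction and all of the inefficiency, we determine the optimal price of stability up to an additive $1$.

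---

*[Blame] is shifted from one to another with so much dexterity ...*

—Alexander Hamilton, The Federalist No. 70.

## 1 Introduction

One purpose of accountability is to change how agents behave. Triantafyllou, Singla and Radanovic [1] formalized blame attribution in cooperative sequential decision making and made incentives a central criterion. They showed that the Shapley value may increase an agent's blame when the agent improves the joint return. They also showed that every efficient, symmetric and invariant method violates their performance monotonicity property, and they proposed a method that assigns less blame in total.

Performance monotonicity concerns one agent while the others stand still. When blame is enforced, all agents respond to it, and each has its own cost of effort, which the designer of the method does not know. To predict what a method incentivizes, we need a joint policy at which these responses come to rest. We therefore ask: *Which blame attribution methods guarantee an equilibrium, whatever the agents' private costs?*

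One might expect Nash's theorem [2] to settle this question, since policies may be stochastic. It does not apply. Blame is computed from the stochastic policies themselves, through counterfactual optimization, so an agent's blame need not be linear or even quasiconvex in its own policy.

We answer the question for *coalitional* methods, whose output depends only on how much each coalition could improve the return. All five methods in [1] are defined through these quantities. Our contributions are as follows.

- **Action costs.** The Shapley value is the only continuous, efficient, symmetric and invariant coalitional method under which every one-step MMDP with action costs has an equilibrium in stochastic policies (Theorem 1). Thus equilibrium existence, together with continuity, can replace the additivity axiom of Shapley [3].
- **General costs.** When costs are arbitrary lower semicontinuous functions of an agent's own policy, we classify all efficient, invariant coalitional methods that guarantee equilibria, with no regularity assumption on the method (Theorem 2). The class contains nonlinear methods, and its only symmetric member is the Shapley value.
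- **Under-blaming.** Among symmetric, invariant coalitional methods that guarantee equilibria, and whose total blame is continuous and between an $\alpha$ fraction and all of the inefficiency, the best price of stability is $n\max\{1,\alpha H_n\}$ up to an additive $1$ (Theorem 3). Here $n$ is the number of agents and $H_n=\sum_{k\le n}1/k$.

### 1.1 Other Related Work

It is well known that the Shapley value induces potential games [4, 5, 6]. Monderer and Shapley [5] also prove a converse, which assumes that the induced games have an exact potential. We assume only that they have an equilibrium. Young [7] replaces additivity by a monotonicity axiom, and this is the characterization used in [1].

The closest results are those of Chen, Roughgarden and Valiant [8] and Gopalakrishnan, Marden and Wierman [9]; see also [10]. They show that generalized weighted Shapley values are necessary for *pure* equilibria in resource selection games. There, a rule is applied to each resource separately and the shares are added, so additivity across resources is part of the model. Moreover, mixed equilibria always exist in those games. Here, an arbitrary function is applied once to the whole system, and Theorem 1 excludes equilibria in stochastic policies too. To our knowledge, it has no earlier counterpart.

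Our proofs for general costs use best-reply cycles, as in [8, 9], and Myerson's balanced contributions [11]. The adaptive order in Theorem 2 resembles Moulin's incremental mechanisms [12]. The formula in Proposition 2 appears under other hypotheses in [9, 13]. Klimm and Schmand [14] proved the upper bound $nH_n$ on the price of stability of Shapley cost sharing, and a lower bound of the same order for uniform protocols. The upper bound in Theorem 3 uses their argument.

Separable private costs follow Holmström's model of teams [15]. In recent work, Mu and Najib [16] study responsibility based on the Shapley value in stochastic games, and Gudmundsson et al. [17] design liability rules for shocks in networks. Anagnostides et al. [18] show that Shapley payments normalized to a fixed budget may have no pure equilibrium.

## 2 Formal Setting

This section recalls the setting of [1], adds private costs, and lists the properties that we study.

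### 2.1 Preliminaries

Let $N=\{1,\dots,n\}$ with $n\ge2$. An MMDP has finitely many states and actions, a common reward, a discount factor below $1$, and an initial state distribution. Agent $i$ chooses a stationary stochastic policy $\pi_i\in\Pi_i$, and $J(\pi)$ is the expected discounted return. An MMDP is *one-step* if its single initial state always leads to an absorbing state with zero reward.

The *marginal inefficiency* of a coalition $S$ is
$$\Delta_S=\max_{\pi'_S}J(\pi'_S,\pi_{-S})-J(\pi),$$
and the total inefficiency is $\Delta=\Delta_N$. We work with the equivalent *harm game*
$$h_\pi(T)=\Delta-\Delta_{N\setminus T}=\max_{\pi'}J(\pi')-\max_{\pi'_{-T}}J(\pi_T,\pi'_{-T}).$$
This is the loss that remains when everyone outside $T$ responds optimally. It is continuous in $\pi$ and depends only on $\pi_T$.

Harm games belong to the set $\mathcal G$ of nondecreasing functions $h:2^N\to\mathbb R$ with $h(\emptyset)=0$, and every member of $\mathcal G$ occurs (Lemma 1). We write
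$$h^C(T)=h(T\cap C),\qquad h^{-i}=h^{N\setminus i},\qquad u_C(T)=\mathbf 1[C\subseteq T].$$
Agent $i$ is *null* in $h$ if $h=h^{-i}$.

### 2.2 Blame Attribution with Private Costs

A *coalitional method* is a map $\varphi:\mathcal G\to\mathbb R^n_{\ge0}$. It assigns blame $\varphi_i(h_\pi)$ to agent $i$. The Shapley value is
$$\mathrm{Sh}_i(h)=Q(h)-Q(h^{-i}),\qquad Q(h)=\sum_{T\ne\emptyset}q_Th(T),\qquad q_T=\frac{(|T|-1)!\,(n-|T|)!}{n!}.\tag{1}$$
Note that $q_N=1/n$ and $\sum_Tq_T=H_n$. Since the Shapley value is self-dual, (1) agrees with its definition in [1].

A *cost* of agent $i$ is a lower semicontinuous function $c_i:\Pi_i\to[0,\infty]$ that is finite somewhere. In a one-step MMDP, an *action cost* is the expectation under $\pi_i$ of a finite cost attached to each action in the initial state. Agent $i$ minimizes its loss
$$\varphi_i(h_\pi)+c_i(\pi_i).$$
An *equilibrium* is a joint policy at which no agent can lower its loss by switching to another policy in $\Pi_i$. As in [1], blame is assessed on the stochastic policy that is deployed. We do not add a further layer of lotteries over policies.

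### 2.3 Desirable Properties

The first three properties are those of [1], stated for harm games.

- *Efficiency*: $\sum_i\varphi_i(h)=h(N)$.
- *Symmetry*: $\varphi_i(h)=\varphi_j(h)$ whenever $h(S\cup i)=h(S\cup j)$ for all $S\subseteq N\setminus\{i,j\}$.
- *Invariance*: $\varphi_i(h)=0$ whenever $i$ is null in $h$.

We add two properties, the second weaker than the first.

- *Stability*: an equilibrium exists for every MMDP and all costs.
- *Action-cost stability*: an equilibrium exists for every one-step MMDP and all action costs.

## 3 Equilibria under Action Costs

We begin with the standard potential argument [4, 6].

**Proposition 1.** *The Shapley value is stable.*

Indeed, $Q(h_\pi^{-i})$ does not depend on $\pi_i$. By (1), any minimizer of $Q(h_\pi)+\sum_ic_i(\pi_i)$ is an equilibrium, and a minimizer exists by compactness. Our main result is a converse under the weaker notion of stability.

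**Theorem 1.** *A continuous, efficient, symmetric and invariant coalitional method is action-cost stable if and only if it is the Shapley value.*

For example, one can stop the Banzhaf index from over-blaming by rescaling it to sum to $\Delta$. For $n\ge3$, the result is a continuous, efficient, symmetric and invariant method other than the Shapley value, so it can leave the agents without an equilibrium. The same is true of any mixture of this method with the Shapley value, however small its positive weight.

The proof is in Appendix C. The main obstacle is that agents can escape a best-reply cycle by randomizing. We construct MMDPs in which a randomizing agent is harder for its teammates to correct. This helps only if the additional harm increases that agent's blame, which we do not assume. The core of the proof (Lemmas 5 and 6) derives this monotonicity, for one coordinate of the harm game, from equilibrium existence itself.

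## 4 Equilibria under General Costs

With general costs, we can drop both continuity and symmetry. For positive weights $\omega$ on a set of agents, the *weighted Shapley value* $\mathrm{Sh}^\omega$ [19] is the linear map that divides $u_T$ among the members of $T$ in proportion to their weights.

A *sequential weighted Shapley value* starts with $P=\emptyset$ and repeats the following steps until $P=N$:

1. Select a nonempty block $F\subseteq N\setminus P$ and positive weights $\omega$ on $F$, as an arbitrary function of $(P,h^P)$.
2. Assign to the agents in $F$ the value $\mathrm{Sh}^\omega$ of the game $S\mapsto h(P\cup S)-h(P)$, $S\subseteq F$.
3. Replace $P$ by $P\cup F$.

These methods can be nonlinear and discontinuous, since the harm done by earlier blocks may determine the order and the weights of later ones.

**Theorem 2.** *An efficient and invariant coalitional method is stable if and only if it is a sequential weighted Shapley value. In particular, the Shapley value is the only efficient, symmetric, invariant and stable coalitional method.*

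The proof is in Appendix D. For every other efficient and invariant coalitional method, it yields a counterexample in which two agents have two policies of finite cost and the remaining agents have one.

## 5 Under-Blaming and the Price of Stability

We now relax efficiency, as proposed in [1]. Let $\tau(h)=\sum_i\varphi_i(h)$ be the total blame. The proofs for this section are in Appendix E.

**Proposition 2.** *Let $\varphi$ be a symmetric and invariant coalitional method. Suppose that $\tau$ is continuous and that $\tau(h+tu_N)\to\infty$ as $t\to\infty$ for every $h$. Then $\varphi$ is stable if and only if, for every $h$, $\varphi(h)$ is the Shapley value of the game $T\mapsto\tau(h^T)$.*

A designer can thus choose how much blame to assign, and stability then determines how it is divided. The average participation method of [1] satisfies the hypotheses but is not stable. For two agents with $h(\{1\})=1$, $h(\{2\})=2$ and $h(N)=3$, it assigns $(5/6,7/6)$, whereas Proposition 2 requires $(2/3,4/3)$.

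Under-blaming can nevertheless improve equilibria. Define the social loss as $\Delta+\sum_ic_i(\pi_i)$. The *price of stability* of a method is the infimum of all $\rho$ such that every instance has an equilibrium whose social loss is at most $\rho$ times the minimum.

**Theorem 3.** *Let $0<\alpha\le1$. Consider the symmetric, invariant and stable coalitional methods whose total blame is continuous and satisfies $\alpha\Delta\le\tau\le\Delta$. Each has price of stability at least $n\max\{1,\alpha H_n\}$. The method*
$$\varphi_i=\alpha\,\mathrm{Sh}_i+\frac{1-\alpha}{n}\,\Delta_{\{i\}}$$
*belongs to this class and has price of stability at most $\max\{n,\ \alpha nH_n+1-\alpha\}$.*

Within this class, attributing a $1/H_n$ fraction of the inefficiency costs almost nothing in the worst case. Attributing all of it raises the price of stability from about $n$ to exactly $nH_n$.

## 6 Conclusion

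Among efficient, symmetric and invariant coalitional methods, only the Shapley value guarantees an equilibrium for all private costs. For continuous methods, action costs already force this conclusion. Several questions remain. a) Our results concern guarantees over all environments, and other methods may have equilibria in restricted classes of MMDPs. b) We do not treat methods that use more information than the marginal inefficiencies, or costs that depend on other agents' policies. c) We do not know whether Theorem 1 needs continuity.

## A List of Appendices

- Appendix B constructs the MMDPs used in all counterexamples.
- Appendix C proves Theorem 1.
- Appendix D proves Theorem 2.
- Appendix E proves Proposition 2 and Theorem 3.

## B Realizing Harm Games

Give each agent a *box* $\Sigma_i$, that is, a product of compact intervals. Agents not mentioned in a construction have a single point. A function of $\sigma\in\prod_i\Sigma_i$ is *multiaffine* if it is affine in each $\sigma_i$.

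A *design* is a map $\sigma\mapsto G_\sigma\in\mathcal G$ such that $G_\sigma(N)$ is multiaffine and, for $T\ne N$,
$$G_\sigma(T)=\min\{G^1_T(\sigma_T),G^2_T(\sigma_T)\}$$
with $G^1_T,G^2_T$ multiaffine. We take $G^1_\emptyset=G^2_\emptyset=0$.

**Lemma 1.** *For every design there is a one-step MMDP in which the actions of agent $i$ are the vertices of $\Sigma_i$ and two repair actions, and in which every joint policy that uses only vertices, with means $\sigma$, has harm game $G_\sigma$.*

*Proof.* Given a joint action $a$, let $T$ be the set of agents who play vertices. If $T=N$, the reward is $-G_a(N)$. Otherwise it is $-G^r_T(a_T)$, where $r\in\{1,2\}$ is the repair action of the first agent outside $T$.

Fix the policies of a set $T\ne N$. The other agents have a deterministic optimal response. Consider any deterministic response. Let $T'\supseteq T$ be the agents who then play vertices, and obtain $\sigma'$ from $\sigma$ by substituting the vertices chosen by $T'\setminus T$. The negative of the expected reward is at least
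$$G_{\sigma'}(T')\ge G_{\sigma'}(T)=G_\sigma(T).$$
Equality is attained when everyone outside $T$ plays the better repair action. Taking $T=\emptyset$ shows that the optimal return is $0$. The claim follows for $T\ne N$, and it holds for $T=N$ by multiaffinity. ∎

**Lemma 2.** *If $\varphi$ is continuous and action-cost stable, then:*

**(D)** *For every design and all affine functions $c_i$, the game on $\prod_i\Sigma_i$ with losses $\varphi_i(G_\sigma)+c_i(\sigma_i)$ has an equilibrium.*

*Proof.* Add constants so that $c_i\ge0$. In the MMDP of Lemma 1, charge $c_i$ for vertices and $K$ for repair actions, and take an equilibrium. Blame is continuous in the joint policy and hence bounded, so repair actions have probability $O(1/K)$. Any limit point as $K\to\infty$ uses only vertices. By continuity, its means form the required equilibrium. ∎

Here and below, an equilibrium of an auxiliary game is a point of its stated strategy space.

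## C Proof of Theorem 1

One direction is Proposition 1. For the other, we show by induction on $n$ that a continuous, efficient, symmetric and invariant $\varphi$ satisfying (D) equals $\mathrm{Sh}$. The case $n=1$ follows from efficiency.

Let $n\ge2$ and $e=\varphi-\mathrm{Sh}$, so that $\sum_ie_i=0$. Restricted to games in which a given agent is null, $\varphi$ satisfies the same hypotheses for the other $n-1$ agents. Therefore
$$e(h)=0\quad\text{whenever }h\text{ has a null agent.}\tag{2}$$

We use the following fact several times. If $f$ is continuous on a compact interval, then $f(y)-sy$ has a unique minimizer for all but countably many $s$. This holds because the convex hulls of the sets of minimizers for different $s$ have disjoint interiors.

### C.1 Dependence on the Total Inefficiency

For $z\ge\max_{T\ne N}h(T)$, let $h[z]$ be $h$ with its value at $N$ replaced by $z$.

**Lemma 3.** *The vector $e(h[z])$ does not depend on $z$.*

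*Proof.* **Step 1: each $F_i(z)=\varphi_i(h[z])$ is affine.** Suppose that some $F_i$ is not concave. Then, for some compact interval $I$ and slope $s$, the function $F_i(z)-sz$ has a unique minimizer $z^*$ on $I$, which is interior. Choose $\delta>0$ with $z^*\pm2\delta\in I$.

The second difference of $F_i$ at $z^*$ with step $\delta$ is positive. Since $\sum_jF_j(z)=z$, the second difference of some $F_j$ is negative. Hence, for some $s'$, the function $F_j(z)-s'z$ is smaller at both $z^*+\delta$ and $z^*-\delta$ than at $z^*$.

Let $i$ and $j$ choose $p,r\in[-\delta,\delta]$ at costs $-sp$ and $-s'r$, with harm game $h[z^*+p+r]$. The unique best reply of $i$ is $p=-r$. At such a profile, $j$ gains by moving to $r+\delta$ or to $r-\delta$, and one of these moves is feasible. This contradicts (D). Thus all $F_i$ are concave. Their sum is affine, so each is affine.

Denote the slopes by $\lambda_i(h)$. They are continuous in $h$ and sum to $1$.

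**Step 2: $\lambda_i(h)$ depends only on $h^{-i}$.** Suppose that $h_0^{-i}=h_1^{-i}$ and $\lambda_i(h_0)>\theta>\lambda_i(h_1)$. Put $h_p=(1-p)h_0+ph_1$ and $z_0=1+\max\{h_0(N),h_1(N)\}$. For $(p,t)\in[0,1]\times[0,K]$, define
$$L(p,t)=\varphi_i(h_p[z_0])+\lambda_i(h_p)\,t+cp+c't.$$

Choose $c_0$ so large that, for $c\ge c_0$, every minimizer of $L(\cdot,0)$ has $\lambda_i(h_p)>\theta$. Next choose $K$ so large that, for $c\in[c_0,c_0+1]$, every minimizer of $L(\cdot,K)$ has $\lambda_i(h_p)<\theta$. Choose $c$ in this range so that the two minimizers $p_A,p_B$ are unique, and choose $c'$ so that the two minimum values are equal. Since $L$ is affine in $t$, its only minimizers are $A=(p_A,0)$ and $B=(p_B,K)$.

The slopes sum to $1$, so there are $j\ne i$ and $\mu$ with $\lambda_j(h_{p_A})<\mu<\lambda_j(h_{p_B})$. Take a neighborhood $U_A$ of $A$ on which $\lambda_i>\theta$ and $\lambda_j<\mu$. Take a neighborhood $U_B$ of $B$ on which both inequalities are reversed.

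Let $i$ choose $(p,t)$ at cost $cp+c't$, let $j$ choose $r\in[-\delta,\delta]$ at cost $-\mu r$, and let the harm game be $h_p[z_0+t+r]$. The loss of $i$ is $L(p,t)+\lambda_i(h_p)r$. For small $\delta$, all its best replies lie in $U_A\cup U_B$.

- If $i$ plays in $U_A$, then $j$ must play $r=\delta$. Against this, $B$ is strictly better than every point of $U_A$.
- If $i$ plays in $U_B$, then $j$ must play $r=-\delta$. Against this, $A$ is strictly better than every point of $U_B$.

This contradicts (D).

**Step 3: $\lambda_i(h)=1/n$.** Use induction on the number of non-null agents. For non-null $i$, Step 2 gives $\lambda_i(h)=\lambda_i(h^{-i})=1/n$. The null agents of $h$ are symmetric in every $h[z]$, so they share the remaining slope equally. Since the Shapley value also has slope $1/n$, the lemma follows. ∎

Let $Q^\circ(h)=Q(h)-h(N)/n$. Given a multiaffine function $m$, we may set $G_\sigma(N)=n\,m(\sigma)+C$ in a design, where $C$ is a large constant. Terms that do not depend on an agent's own strategy can be dropped from its loss. Hence (1), Lemma 3 and (D) give:

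**(D′)** *For every design and every multiaffine $m$, the game with losses $e_i(G_\sigma)+Q^\circ(G_\sigma)+m(\sigma)$ has an equilibrium.*

The value $G_\sigma(N)$ plays no role in (D′), so from now on we check the conditions on a design only for $T\ne N$.

### C.2 Switching Games

Let $E_i,E_j$ be continuous functions on a compact interval $Y$. A *switching game* is specified by a compact subinterval $I\subseteq Y$ and reals $c,d,s$. Agent $i$ chooses $\ell\in\{0,1\}$, agent $j$ chooses $y\in I$, and their respective losses are
$$\ell\,(E_i(y)-sy+c)\qquad\text{and}\qquad\ell\,(E_j(y)-sy)+dy.$$

**Lemma 4.** *If every switching game has an equilibrium, then $E_i-E_j$ is constant.*

*Proof.* Let $I$ have endpoints $a,b$, in either order. We claim that if $b$ is the unique minimizer of $E_j(y)-sy$ on $I$, then
$$E_i(b)-sb\le E_i(a)-sa.\tag{3}$$
Take a small $d$ with the sign of $b-a$, and use $s+d$ in place of $s$. Agent $j$ replies to $\ell=0$ with $a$ and to $\ell=1$ with $b$. If (3) fails, some $c$ makes $E_i(y)-(s+d)y+c$ negative at $a$ and positive at $b$. Then neither $(0,a)$ nor $(1,b)$ is an equilibrium. This proves the claim.

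Now fix a compact subinterval. Let $y(s)$ be the minimizer of $E_j(y)-sy$ on it, for those $s$ where it is unique. For $s<s'$ we have $a=y(s)\le b=y(s')$. By minimality, $E_j(b)-E_j(a)$ lies in $[s(b-a),s'(b-a)]$. By two applications of (3), so does $E_i(b)-E_i(a)$. Thus $E_i-E_j$ changes by at most $(s'-s)(b-a)$ between $a$ and $b$.

Summing over arbitrarily fine partitions of $[s,s']$ shows that $(E_i-E_j)(y(s))$ does not depend on $s$. As $s\to\pm\infty$, the point $y(s)$ tends to the two endpoints of the subinterval. The subinterval was arbitrary, so $E_i-E_j$ is constant. ∎

An *$(i,j)$-strip* consists of games $g^0_y,g^1_y\in\mathcal G$, affine in $y\in Y$, such that:

- values of coalitions without $i$ do not depend on the superscript;
- values of coalitions without $j$ do not depend on $y$;
- $e(g^0_y)$ does not depend on $y$.

Given a strip and reals $c,d,s$, put
$$m(\ell,y)=-(1-\ell)Q^\circ(g^0_y)-\ell\,Q^\circ(g^1_y)+\ell(c-sy)+dy.\tag{4}$$
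This function is multiaffine. For $\ell\in\{0,1\}$, the losses in (D′) at $g^\ell_y$ are, up to irrelevant terms, those of the switching game with $E(y)=e(g^1_y)-e(g^0_y)$. To apply Lemma 4, we must keep agent $i$ away from $0<\ell<1$.

### C.3 Making Randomization Costly

Fix an agent $k$. Write $u=u_{N\setminus k}$ and $\kappa=Q^\circ(u)=1/(n(n-1))$.

**Lemma 5.** *Let $h\in\mathcal G$ and $0\le a<b$. For $i\ne k$, put $f_i(w)=e_i(h+wu)+\kappa w$.*

1. *If some $i\ne k$ has $f_i(w)>f_i(a)$ for all $w\in(a,b]$, then the functions $f_j$, $j\ne k$, differ by constants on $[a,b]$.*
2. *If $\sum_{i\ne k}f_i(a)<\sum_{i\ne k}f_i(b)$, then they differ by constants on $[a',b]$ for some $a'\in[a,b)$.*

*Proof.* For part 1, fix $j\notin\{i,k\}$ and a compact interval $Y\subset(a,b]$. The games $g^0_y=h+au$ and $g^1_y=h+yu$ form an $(i,j)$-strip. Fix one of its switching games. Let $i$ choose $\ell\in[0,1]$, let $j$ choose $y\in I$, and apply (D′) with (4) and the design
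$$G_{\ell,y}=h+\big(a+x(y-a)\big)u,\qquad x=\min\{1,\ell/\eta\}.$$
Let $(\ell,x,y)$ be a limit point of equilibria as $\eta\downarrow0$. Then $\ell=0$ or $x=1$.

Put $R(x)=f_i(a+x(y-a))-f_i(a)$, which is positive for $x>0$. Comparing with the deviations of $i$ to $0$ and to $1$ gives
$$R(x)+m(\ell,y)\le\min\{m(0,y),\,R(1)+m(1,y)\}\le\ell R(1)+m(\ell,y).$$
Thus $\ell=0$ forces $x=0$, and $x=1$ forces $\ell=1$. By continuity, $(\ell,y)$ is an equilibrium of the switching game. Lemma 4 shows that $f_i-f_j$ is constant on $Y$, and hence on $[a,b]$.

For part 2, choose $i\ne k$ with $f_i(a)<f_i(b)$. Let $a'$ be the largest minimizer of $f_i$ on $[a,b]$, and apply part 1 to $[a',b]$. ∎

Let $\mathcal R_k=\{h\in\mathcal G:h(N\setminus k)=h(N)\}$. This set is convex.

**Lemma 6.** *If $h\in\mathcal R_k$, then $e(h+wu)=e(h)$ for all $w\ge0$.*

*Proof.* For $x\in[0,1]$ and $w\ge0$, put
$$g_{x,w}=(1-x)h^{-k}+xh+wu,\qquad e(x,w)=e(g_{x,w}),\qquad\beta(x,w)=\varphi_k(g_{x,w}).$$
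We have $\beta\ge0$, and $\beta(0,w)=0$ by invariance. With $\rho=\mathrm{Sh}_k(h)$,
$$\beta(x,w)=e_k(x,w)+x\rho,\qquad Q^\circ(g_{x,w})=Q^\circ(h^{-k})+x\rho+\kappa w.\tag{5}$$
The second identity uses $h\in\mathcal R_k$.

**Step 1: $e_k(1,\cdot)$ is constant.** Suppose not. Then there is an interval $I$ with endpoints $a,b$, in either order, such that $\beta(1,w)>\beta(1,a)$ for all $w\in I\setminus\{a\}$. Since $\sum_ie_i=0$, some $j\ne k$ has $e_j(1,b)<e_j(1,a)$.

For small $\delta>0$, the compact set $Z$ of minimizers of $e_j(1,w)+\delta|w-a|$ on $I$ does not contain $a$. We can therefore choose $p$ with
$$0\le\beta(1,a)<p<\min_{w\in Z}\beta(1,w).$$

Let $k$ choose $\ell\in[0,1]$ and let $j$ choose $w\in I$. Apply (D′) to the design $g_{x,w}$ with $x=\min\{1,\ell/\eta\}$, and to $m=-p\ell-\kappa w+\delta|w-a|$, which is affine on this domain. By (5), the losses of $k$ and $j$ are, up to irrelevant terms,
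$$\beta(x,w)-p\ell\qquad\text{and}\qquad e_j(x,w)+\delta|w-a|.$$

Take a limit point $(\ell,x,w)$ of equilibria as $\eta\downarrow0$. Then $\ell=0$ or $x=1$, the point $w$ minimizes the loss of $j$, and
$$\beta(x,w)-p\ell\le\min\{0,\ \beta(1,w)-p\}.\tag{6}$$
If $x=1$, then $w\in Z$ and the left side of (6) is positive, which is impossible. Hence $\ell=0$. Now (6) gives $\beta(x,w)=0$ and $\beta(1,w)\ge p$, so $w\ne a$. Since $\beta\ge0$, (5) shows that $w$ minimizes $e_k(x,\cdot)$. Equivalently,
$$\sum_{i\ne k}e_i(x,w')\le\sum_{i\ne k}e_i(x,w)\qquad\text{for all }w'\in I.\tag{7}$$

We find a point $w'\in I$, strictly closer to $a$, with $e_j(x,w')\le e_j(x,w)$. Apply Lemma 5 to $g_{x,0}$, so that $f_i(w')=e_i(x,w')+\kappa w'$.

- Suppose that $a<w$. By (7), part 2 applies to $[a,w]$. Thus all $e_i(x,\cdot)$, $i\ne k$, change by the same amount between some $w'\in[a,w)$ and $w$. By (7), this $w'$ works.
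- Suppose that $a>w$. If $f_j(w')\le f_j(w)$ for some $w'\in(w,a]$, that point works. Otherwise part 1 applies to $[w,a]$, and (7) shows that $w'=a$ works.

Agent $j$ strictly prefers $w'$ to $w$, a contradiction.

**Step 2: all coordinates are constant.** Apply Lemma 5 to $h$. By Step 1, $\sum_{i\ne k}f_i$ is strictly increasing. Given $b>0$, let $a'\ge0$ be the least number such that the $f_i$ differ by constants on $[a',b]$. It exists by continuity. If $a'>0$, part 2 on $[0,a']$ contradicts its minimality. Hence the functions $e_i(1,\cdot)$, $i\ne k$, differ by constants. Their sum is constant, so each is constant. ∎

**Lemma 7.** *If $i\ne k$ and all games of an $(i,j)$-strip lie in $\mathcal R_k$, then $(e_i-e_j)(g^1_y)$ does not depend on $y$.*

*Proof.* Fix a switching game of the strip, and put $g^\ell_y=(1-\ell)g^0_y+\ell g^1_y\in\mathcal R_k$. Since $i\in N\setminus k$, the map
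$$G_{\ell,y}=g^\ell_y+K\min\{\ell,1-\ell\}\,u$$
is a design. By Lemma 6, the loss vector in (D′) with (4) is
$$e(g^\ell_y)+K\kappa\min\{\ell,1-\ell\}+\ell(c-sy)+dy,$$
where scalars are added to each coordinate. In equilibrium, $\min\{\ell,1-\ell\}=O(1/K)$. A limit point as $K\to\infty$ is therefore an equilibrium of the switching game, and Lemma 4 applies. ∎

### C.4 Completing the Proof

Lowering $h(N)$ to $\max_kh(N\setminus k)$ puts $h$ in some $\mathcal R_k$ and, by Lemma 3, preserves $e(h)$. It thus suffices to show that $e=0$ on $\mathcal R_k$.

If $n=2$, every $h\in\mathcal R_k$ equals $h'+wu$, where $w\ge0$ and $h'$ has the value $h(\{k\})$ on every nonempty coalition. By Lemma 6 and symmetry, $e(h)=e(h')=0$.

Let $n\ge3$ and fix $d\ne k$. Consider the convex set
$$\mathcal D=\{g\in\mathcal G:\ g(T\cup k)=g(T)\text{ whenever }d\in T\}\subseteq\mathcal R_k.$$
It is closed under $g\mapsto g^{-i}$ for $i\ne d$. We first show that $e=0$ on $\mathcal D$.

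Let $i\notin\{k,d\}$ and $j\ne i$, and let $g,g'\in\mathcal D$ satisfy $g^{-j}=g'^{-j}$. By (2), the games $g^1_y=(1-y)g+yg'$ and $g^0_y=(g^1_y)^{-i}$ form an $(i,j)$-strip. Lemma 7 gives
$$(e_i-e_j)(g)=(e_i-e_j)(g').\tag{8}$$
With $j=k$ and $g'=g^{-k}$, (8) and (2) show that $e_i=e_k$ on $\mathcal D$.

Next take $j=d$. Define $g'(T)=g((T\setminus d)\cup k)$ if $d\in T$, and $g'(T)=g(T)$ otherwise. Then $g'\in\mathcal D$, and $k,d$ are symmetric in $g'$. Hence $e_i(g')=e_k(g')=e_d(g')$, and (8) gives $e_i(g)=e_d(g)$. All coordinates of $e(g)$ are equal and sum to zero, so $e(g)=0$.

Finally, let $h\in\mathcal R_k$. For $y\in[0,1]$, put
$$g^1_y=(1-y)h^{-k}+yh,\qquad g^0_y(T)=\begin{cases}h(N)&\text{if }d\in T,\\ g^1_y(T)&\text{otherwise.}\end{cases}$$
Since $g^0_y\in\mathcal D$, this is a $(d,k)$-strip in $\mathcal R_k$. By Lemma 7 and (2),
$$(e_d-e_k)(h)=(e_d-e_k)(h^{-k})=0.$$
This holds for every $d\ne k$, so $e(h)=0$. ∎

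## D Proof of Theorem 2

### D.1 Background and Sufficiency

We use three standard facts about weighted Shapley values on a set $B$ [4, 11, 19].

- **(W1)** $\mathrm{Sh}^\omega$ is efficient, invariant, and nonnegative on nondecreasing games.
- **(W2)** $\mathrm{Sh}^\omega_i(v)=\omega_i(Q^\omega(v)-Q^\omega(v^{-i}))$, where $Q^\omega$ is linear and $Q^\omega(u_T)=1/\sum_{j\in T}\omega_j$.
- **(W3)** Suppose that numbers $x_i(S)$, $i\in S\subseteq B$, satisfy $\sum_{i\in S}x_i(S)=v(S)$ and, for distinct $i,j\in S$,
$$\omega_i[x_j(S)-x_j(S\setminus i)]=\omega_j[x_i(S)-x_i(S\setminus j)].$$
Then $x(B)=\mathrm{Sh}^\omega(v)$.

By (W1), a sequential weighted Shapley value is an efficient and invariant method. We construct an equilibrium block by block. Once $\pi_P$ is fixed, so are $h^P$, the next block $F$ and its weights. Choose $\pi_F$ to minimize $Q^\omega(v)+\sum_{i\in F}c_i(\pi_i)/\omega_i$, where $v(S)=h(P\cup S)-h(P)$. The losses of $F$ do not depend on later agents, and a deviation within $F$ changes neither the block nor its weights. By (W2), the resulting joint policy is an equilibrium.

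### D.2 Consequences of Stability

Let $\varphi$ be invariant and stable, with total blame $\tau$. An *$(i,j)$-rectangle* consists of games $h_{ab}\in\mathcal G$, $a,b\in\{0,1\}$, with $h_{0b}^{-i}=h_{1b}^{-i}$ and $h_{a0}^{-j}=h_{a1}^{-j}$. Write
$$Df=f(h_{00})-f(h_{01})-f(h_{10})+f(h_{11}).$$

**Lemma 8.** *Every $(i,j)$-rectangle satisfies $D\varphi_i\cdot D\varphi_j\ge0$.*

*Proof.* Apply Lemma 1 to the multiaffine extension of the rectangle, and give finite cost only to the vertices. Suppose that $D\varphi_i>0>D\varphi_j$. We can then choose costs so that $i$ strictly prefers $a\ne b$ and $j$ strictly prefers $b=a$. There is no equilibrium. The other case is symmetric. ∎

For nonempty $C$, let $\mathcal G_C=\{h\in\mathcal G:h^C=h\}$.

**Lemma 9.** *Suppose that $t\mapsto\tau(h+tu_C)$ is continuous and unbounded on $[0,\infty)$ for every $h\in\mathcal G_C$. Then each $h\in\mathcal G_C$ has a unique probability vector $\lambda=\lambda^C(h)$ on $C$ such that*
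$$\varphi(h+tu_C)-\varphi(h)=\lambda\,[\tau(h+tu_C)-\tau(h)]\qquad(t\ge0).$$
*Moreover, if $\lambda_i>0$, then:*

*(a) $\lambda^C(h')=\lambda$ for every $h'\in\mathcal G_C$ with $h'^{-i}=h^{-i}$.*

*(b) For every $j\in C\setminus i$ and every $g\in\mathcal G_C$ that agrees with $h$ on subsets of $N\setminus\{i,j\}$,*
$$\lambda_i[\varphi_j(g)-\varphi_j(g^{-i})]=\lambda_j[\varphi_i(g)-\varphi_i(g^{-j})].$$

*Proof.* The case $|C|=1$ follows from invariance, so let $|C|\ge2$. Any four games $h+t_{ab}u_C$ form a rectangle for every pair in $C$. By Lemma 8, the numbers $D\varphi_i$ share a weak sign, and their sum is $D\tau$. Taking $t_{00}=t_{01}$ shows that, along this ray, $\varphi_i$ is a nondecreasing function of $\tau$. The range of $\tau$ is an interval, and $D\tau=0$ implies $D\varphi_i=0$. This function is therefore midpoint affine and, being monotone, affine. Its slope defines $\lambda_i$. Note that the increments of $\tau$ cover $[0,\infty)$.

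For (a), take $j\in C\setminus i$ and the rectangles $h_{0b}=h+t_bu_C$, $h_{1b}=h'+t'_bu_C$. The vector $(D\varphi_i,D\varphi_j)$ ranges over all real linear combinations of $(\lambda_i,\lambda_j)$ and $(\lambda'_i,\lambda'_j)$, where $\lambda'=\lambda^C(h')$. By Lemma 8, these two vectors are linearly dependent. Hence $\lambda'=(\lambda'_i/\lambda_i)\lambda$, and normalization gives $\lambda'=\lambda$.

For (b), put $\chi=\lambda_i\varphi_j-\lambda_j\varphi_i$. Consider an $(i,j)$-rectangle in $\mathcal G_C$ with $h_{00}=h^{-i}$. By (a), both $h_{00}$ and $h_{10}$ have slope vector $\lambda$. Adding multiples of $u_C$ to these two corners moves $(D\varphi_i,D\varphi_j)$ along an entire line with direction $(\lambda_i,\lambda_j)$. If this line missed the origin, it would contain points with coordinates of opposite signs, near the point where its first coordinate vanishes. Hence $D\chi=0$.

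Let $\bar g=\max\{h^{-i},g^{-j}\}$, pointwise. Then $\bar g^{-i}=h^{-i}$ and $\bar g^{-j}=g^{-j}$. The pair $(h_{00},h_{10})=(h^{-i},\bar g)$ forms a rectangle with $(g^{-i},g)$, and also with $((g^{-j})^{-i},g^{-j})$. Thus
$$\chi(g)-\chi(g^{-i})=\chi(\bar g)-\chi(h^{-i})=\chi(g^{-j})-\chi((g^{-j})^{-i}).$$
By invariance, this is (b). ∎

### D.3 Necessity

Now let $\varphi$ also be efficient, so that Lemma 9 applies to every $C$. For $h\in\mathcal G_C$, let $B=B^C(h)$ be the support of $\lambda=\lambda^C(h)$, and let $L=C\setminus B$.

Remove the agents of $B$ one at a time, and then restore them. By (a), every $h'\in\mathcal G_C$ with $h'^L=h^L$ has slope vector $\lambda$. By (b),
$$\varphi_j(h')=\varphi_j(h^L)\qquad(j\in L).\tag{9}$$
By (9), efficiency and (b), the numbers $x_i(S)=\varphi_i(h^{L\cup S})$ satisfy (W3) for the game $S\mapsto h(L\cup S)-h(L)$ on $B$. Hence
$$\varphi_i(h)=\mathrm{Sh}^\lambda_i\big(S\mapsto h(L\cup S)-h(L)\big)\qquad(i\in B).\tag{10}$$

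We *peel* $(C,h)$ by removing the block $B$ and continuing with $(L,h^L)$. Equations (9) and (10) determine $\varphi(h)$ from the successive blocks and their weights. It remains to show that, read in reverse, each block depends only on the harm of the blocks before it.

Call $(P,g)$, with $g=g^P$, *settled* if $\varphi_j(h)=\varphi_j(g)$ for all $j\in P$ and all $h$ with $h^P=g$. The pair $(\emptyset,0)$ is settled.

**Lemma 10.** *Let $(P,g)$ be settled, with $P\ne N$. There are a nonempty $F\subseteq N\setminus P$ and positive weights $\omega$ on $F$ such that, whenever $h^P=g$, the agents of $F$ receive $\mathrm{Sh}^\omega(S\mapsto h(P\cup S)-h(P))$.*

*Proof.* All games below satisfy $h^P=g$. For $C\supsetneq P$, adding $tu_C$ preserves this condition, so $B^C(h)\cap P=\emptyset$. Peeling therefore reaches $P$, and we stop there.

Let $F$ be the last block obtained by peeling $(N,g)$, and let $\omega$ be its weights. By (a), these are the slopes on $P\cup F$ for all games under consideration. It suffices to show that the last block is always $F$.

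For $k\in F$ and $i\notin P\cup\{k\}$, we have
$$\varphi_i(g+u_{\{i,k\}})>0,\qquad\text{and}\qquad\varphi_k(g+u_{\{i,k\}})=0\ \text{ if }i\notin F.\tag{11}$$
For $i\in F$, this follows from (10). For $i\notin F$, agent $i$ is peeled from $g$ before $k$, so (b) gives $\varphi_k(g+u_{\{i,k\}})=\varphi_k(g)=0$. Then $\varphi_i(g+u_{\{i,k\}})=1$, by efficiency, invariance and the fact that $(P,g)$ is settled.

*Claim: if $B^C(h)$ meets $F$, then $B^C(h)=C\setminus P$.*

Take a counterexample with $|C|$ minimal and, subject to this, with as few non-null agents outside $P$ as possible. Let $B=B^C(h)$ and $k\in B\cap F$. By (a) and minimality, all agents of $B$ are null in $h$. Choose $i\in C\setminus(P\cup B)$, and choose it non-null if $h\ne g$. Put $h_1=h^{-i}+u_{\{i,k\}}$. By (b) and invariance,
$$\varphi_i(h_1)=\varphi_i(h_1^{-k})=0.$$
If $h=g$, this contradicts (11). Suppose then that $i$ is non-null in $h$.

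We have $i\notin B^C(h_1)$, since otherwise (a) would give $i\in B$. We also have $k\notin B^C(h_1)$. Otherwise (a) would give $B^C(h^{-i})=B^C(h_1)$, and $h^{-i}$ would be a smaller counterexample.

By the minimality of $|C|$, agent $k$ therefore lies in the last block obtained by peeling $(C,h_1)$. So $k$ is still present when $i$ is peeled. By (10), $\varphi_i(h_1)=1$ if they are in different blocks, and $\varphi_i(h_1)$ is a positive fraction if they are in the same block. This contradiction proves the claim.

By the claim, the last block $B$ of any $(N,h)$ contains $F$. Suppose that $i\in B\setminus F$ and $k\in F$. By (a), $B^{P\cup B}(g+u_{\{i,k\}})=B$. Then (10) gives $\varphi_k(g+u_{\{i,k\}})>0$, contradicting (11). Hence $B=F$. ∎

Lemma 10 also shows that $(P\cup F,h^{P\cup F})$ is settled. Iterating from $(\emptyset,0)$ represents $\varphi$ as a sequential weighted Shapley value. If $\varphi$ is symmetric, it divides $u_N$ equally. The first block must then be $N$, with equal weights, so $\varphi=\mathrm{Sh}$. ∎

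## E Proofs of the Results from Section 5

### E.1 Proof of Proposition 2

Suppose that $\varphi$ is stable, and apply Lemma 9 with $C=N$. By symmetry, $\lambda^N(0)$ is uniform. By (a), $\lambda^N$ is uniform everywhere. By (b), the numbers $x_i(S)=\varphi_i(h^S)$ satisfy (W3) with equal weights and $v(S)=\tau(h^S)$. This gives the stated formula, which by (1) is equivalent to
$$\varphi_i(h)=\Phi(h)-\Phi(h^{-i}),\qquad\Phi(h)=\sum_{T\ne\emptyset}q_T\,\tau(h^T).\tag{12}$$
Conversely, suppose that (12) holds. Since $\Phi$ is continuous, $\Phi(h_\pi)+\sum_ic_i(\pi_i)$ has a minimizer, and this minimizer is an equilibrium. ∎

### E.2 Proof of Theorem 3

**Lower bounds.** Every method in the class satisfies (12). We realize both examples through Lemma 1, giving finite cost only to the listed choices. Let $\eta>0$.

First let agent $1$ choose between the harm game $u_N$ at cost $0$ and the zero game at cost $1/n+\eta$. By symmetry, $\varphi_1(u_N)\le1/n$, so the first choice is the only equilibrium. Its social loss is $1$. Letting $\eta\to0$ gives the bound $n$.

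Next let $b(T)=\mathbf 1[T\ne\emptyset]$, so that $\Phi(b)\ge\alpha H_n$. Since blame is nonnegative, (12) gives $\Phi(b^K)\le\Phi(b)$ for every $K\subseteq N$. The function $z\mapsto\Phi(b^K+zu_N)$ is continuous and tends to infinity. We can therefore choose $z_K\ge0$, with $z_N=0$, such that
$$\Phi(b^K+z_Ku_N)=\Phi(b).$$

Give each agent two choices, with costs $\eta$ and $0$. When $K$ is the set of agents making the costly choice, let the harm game be $b^K+z_Ku_N$. Its value at $T$ depends only on the choices of $T$, so its multiaffine extension is a design. By (12), no agent can affect its own blame, so the only equilibrium is $K=\emptyset$. Its social loss is
$$z_\emptyset\ge\tau(z_\emptyset u_N)=n\Phi(z_\emptyset u_N)=n\Phi(b)\ge\alpha nH_n.$$
The social loss at $K=N$ is $1+n\eta$. Letting $\eta\to0$ gives the bound $\alpha nH_n$.

**Upper bound.** The stated method is symmetric, invariant and continuous. Its total blame lies in $[\alpha\Delta,\Delta]$ because $0\le\Delta_{\{i\}}\le\Delta$. Since $\Delta_{\{i\}}=h(N)-h^{-i}(N)$, it has the form $\varphi_i(h)=\Phi(h)-\Phi(h^{-i})$ with
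$$\Phi(h)=\alpha Q(h)+\frac{1-\alpha}{n}\,h(N).$$
Hence it is stable. Moreover,
$$\Delta\le n\Phi\le(\alpha nH_n+1-\alpha)\Delta.$$

A minimizer $\pi$ of $\Phi+\sum_ic_i$ is an equilibrium. For every joint policy $\pi'$,
$$\Delta(\pi)+\sum_ic_i(\pi_i)\le n\Big(\Phi(h_{\pi'})+\sum_ic_i(\pi'_i)\Big)\le\max\{n,\ \alpha nH_n+1-\alpha\}\Big(\Delta(\pi')+\sum_ic_i(\pi'_i)\Big).$$
Taking $\pi'$ to minimize the social loss completes the proof. ∎
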